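# Reconstructing Pre-Norm Transformers of Arbitrary Depth in Polynomial Time using Asymptotic Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of a transformer's weights from black-box evaluations on real input vectors. Previous guarantees concern a single attention layer or the output projection. We give a randomized algorithm that *exactly reconstructs a pre-norm transformer of any depth*, with RMS normalization, multi-head softmax attention and SwiGLU feed-forward sublayers. Its running time is polynomial in the depth, the widths, the number of heads, and the scale and bit length of the weights. It makes nonadaptive two-token queries and reads one logit to polynomially many bits. The required nondegeneracy conditions are explicit and hold generically. The proof rests on the asymptotic expansion of the output for large inputs. The first-order coefficient is a one-layer network containing every head and every neuron, and the second-order coefficient records their order.

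**Contents.** 1. Introduction. 2. Transformer Reconstruction. 3. Theoretical Analysis and Main Results. 4. Applications to Generic Transformers. 5. An Example of Non-Uniqueness. 6. Final Remarks and Open Problems. Appendix A. Mathematical Background. Appendix B. Omitted Proofs.

## 1. Introduction

This paper concerns an *inverse problem for deep networks*: given the ability to evaluate an unknown transformer, compute its architecture and all its weights, with a proven bound on the running time. The difficulty is that each layer is observed only through all the others.

> *Does depth hide the weights of a transformer from an observer who can evaluate it accurately?*

### 1.1. Motivation

Learning from queries is the theoretical form of *model extraction*. It asks whether the input-output behavior of a model determines its internal mechanism, and whether that mechanism can be found efficiently.

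For transformers [25], the known answers stop at one layer. Carlini et al. [5] recovered the output projection of production language models, up to symmetries, and left the extension beyond a single layer open. Bhattamishra, Shah, Hahn and Kanade [2] studied the model in which the learner chooses real input vectors, and learned a single attention head. Even in this stronger model, we know of no polynomial-time reconstruction algorithm for two attention layers.

We solve the problem in the real-input model, at every depth, for the *pre-norm* architecture [28] with RMS normalization [29] and SwiGLU neurons [23].

### 1.2. Related Work

Fefferman [9] proved that a generic deep $\tanh$ network is determined by its output, by studying the singularities of its analytic continuation; see also Vlačić and Bölcskei [27]. These theorems give no running-time bound. Fiedler, Fornasier, Klock and Rauchensteiner [10] stably recover certain products of weight matrices of smooth pyramidal networks. Their assignment of these products to layers is heuristic.

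For ReLU networks, Chen, Klivans and Meka [6] learn one hidden layer in polynomial time. Daniely and Granot [8] exactly reconstruct two hidden layers under general-position and width conditions. Cryptanalytic attacks [3, 4] treat deeper fully connected networks, and Asselineau, Derbez, Fouque and Minaud [1] extend them to smooth activations. These attacks are supported in part by heuristics and experiments. Tang, Chen, Ding and Fang [24] give query guarantees for input-convex multilayer polynomial networks. Grohs and Trödler [13] establish limitations on learning $\tanh$ networks at finite precision.

For attention, Chen and Li [7] learn one multi-head layer from random examples, in time exponential in a power of the number of heads. Their access to the network is weaker than ours, so the two results are not directly comparable.

Several of our ingredients are known. Veit, Wilber and Belongie [26] view a residual network as a collection of short paths. Lu et al. [18] view a transformer as a splitting scheme. Liu et al. [17] observe that pre-norm layers depend weakly on their individual residual branches. Reading weights from poles goes back to [9], and our Padé estimate is a finite-precision form of Nuttall's argument [19]. Lattice decoding of a vector from one accurate inner product follows [11, 12, 15].

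### 1.3. Summary of Contributions and Outline

The main result is Theorem 3.11, an exact reconstruction algorithm whose running time is polynomial with an exponent *independent of the depth*. The layers need not be small or contractive, and the number of neurons may exceed the dimension by any amount. The central step is a reduction from the deep network to three sums of logistic functions of one variable (Propositions 3.7 and 3.9). Theorem 3.10 separates such sums.

Section 2 formulates the problem and Section 3 presents the analysis. Sections 4 and 5 discuss the assumptions. Standard tools and the longer proofs are in the appendices.

### 1.4. Notation

We write $x\cdot y=x^{\mathsf T}y$, without conjugation for complex vectors. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $e_i$ is a standard basis vector, and $P_z:=I-zz^{\mathsf T}$. We set
$$\sigma(s):=\frac1{1+\exp(-s)},\qquad \tau(s):=\tanh(s/2),\qquad\text{so that}\quad \sigma=\frac{1+\tau}{2}.$$
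A *trigonometric polynomial* of degree at most $r$ is a real combination of $\cos k\theta$ and $\sin k\theta$ with $0\le k\le r$. Constants in $O(\cdot)$ and polynomials in $\operatorname{poly}(\cdot)$ are absolute, except in expansions where the network is held fixed. Time is counted in bit operations.

## 2. Transformer Reconstruction

### 2.1. The General Problem

A transformer acts on tokens $y_1,\dots,y_T\in\mathbb R^d$. Its normalization is
$$\nu(y):=\frac{y}{\sqrt{y\cdot y+\eta}},\qquad \eta>0.$$
Normalization gains and scale factors are absorbed into the weights. A *neuron* $j$ has parameters $u_j,g_j,w_j\in\mathbb R^d$. A *head* $h$ has a query-key product $A_h$ and an output-value product $V_h$, both in $\mathbb R^{d\times d}$. Neurons and heads are called *units*.

There are $L$ layers. Layer $\ell$ has a nonempty set $\mathcal H_\ell$ of heads and a nonempty set $\mathcal N_\ell$ of neurons. It applies the following two *sublayers* in order, each to all tokens simultaneously:
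$$y_i\leftarrow y_i+\sum_{h\in\mathcal H_\ell}\frac{\sum_{k\le i}\exp(z_i^{\mathsf T}A_hz_k)\,V_hz_k}{\sum_{k\le i}\exp(z_i^{\mathsf T}A_hz_k)},$$
$$y_i\leftarrow y_i+\sum_{j\in\mathcal N_\ell}u_j\,(g_j\cdot z_i)(w_j\cdot z_i)\,\sigma(w_j\cdot z_i).$$
Here $z_i=\nu(y_i)$ is recomputed before each sublayer. The output $f$ is $c\cdot\nu(y_T)$ after the last layer, where $c\in\mathbb R^d$. It represents one logit, or the log-odds of two fixed vocabulary items. Additive position vectors are regarded as part of the input.

A *query* consists of a rational input sequence and an integer $B$. The oracle returns any dyadic number with $O(B)$ fractional bits that lies within $2^{-B}$ of $f$. Writing the query and reading the answer count toward the running time.

**Table 1.** The reconstruction problem.

| | |
|---|---|
| **Given** | The dimension $d$, a size bound $N$, and the oracle. |
| **Unknown** | $L$, $c$, $\eta$, and for each layer the unordered sets $\{(A_h,V_h)\}$ and $\{(w_j,u_jg_j^{\mathsf T})\}$. |
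| **Goal** | Exact computation of all the unknowns in time $\operatorname{poly}(N)$. |

The unknowns in Table 1 determine $f$ on sequences of every length.

### 2.2. Perspective

Every sublayer reads a normalized vector, so its output stays bounded as the input grows. On an input of length $1/\varepsilon$, it therefore turns the token by an angle $O(\varepsilon)$. To first order, all sublayers see the same direction and their contributions add. To second order, each sublayer responds to the sum of the earlier ones. The units and their order can thus be learned separately.

## 3. Theoretical Analysis and Main Results

For each neuron, define a cubic form and a quartic form by
$$\kappa_j(z):=\big((c\cdot u_j)(z\cdot z)-(c\cdot z)(u_j\cdot z)\big)(g_j\cdot z),\qquad \phi_j(z):=\kappa_j(z)\,(w_j\cdot z).$$

**Definition 3.1.** Let $C\ge1$. A family $b_1,\dots,b_K$ in a real vector space is *$C$-free* if $\sum_ik_ib_i\ne0$ for every nonzero $k\in\mathbb Z^K$ with $\max_i|k_i|\le2^{K+1}C^2$.

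Every linearly independent family is $C$-free. The following *standing assumptions* refer to the units of all layers together.

**Assumption 3.2 (Size).** We have $5\le d\le N$, and there are at most $N$ units. The parameters $\eta,c,u_j,g_j,w_j,A_h,V_h$ have norm at most $N$ and entries in $2^{-N}\mathbb Z$. Moreover, $\|w_j\|\ge1/N$ and $\|A_h+A_h^{\mathsf T}\|\ge1/N$.

**Assumption 3.3 (Distinct units).** The vectors $w_j$ are pairwise non-parallel, $g_j\neq0$, and $c\cdot u_j\ne0$. The matrices $A_h$ are pairwise non-proportional and have rank at least two.

**Assumption 3.4 (No short relations).** Each of the families $(V_h)_h$ and $(\phi_j)_j$ is $1$-free.

### 3.1. Choice of the Query Plane

Up to rounding, all queried tokens lie in one plane. A *frame* is an orthonormal pair $(v,t)$ in $\mathbb R^d$, and its circle is
$$x(\theta):=v\cos\theta+t\sin\theta.$$

**Definition 3.5.** Put $D_0:=12N^4(60N)^3$. A rational frame is *good* if the following conditions hold.

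1. All the numbers $|w_j\cdot v|$ and $|v^{\mathsf T}A_hv|$ are at least $1/D_0$.
2. The vectors $(w_j\cdot v,\,w_j\cdot t)$ are pairwise non-parallel, and so are the vectors $(v^{\mathsf T}A_hv,\,v^{\mathsf T}A_ht)$.
3. Each of the following families is $2^{5N}$-free:
   - (a) the coordinates of $v$;
   - (b) the cubic monomials in these coordinates;
   - (c) the pairs $(v_iv_k,\,v_it_k)\in\mathbb Q^2$, for $1\le i,k\le d$;
   - (d) for each fixed $r\in\{c\}\cup\{w_j\}_j$, the numbers $(P_vr)_i\,t_k$, for $1\le i,k\le d$.
4. The family $(\phi_j(v))_j$ is $1$-free.

**Proposition 3.6.** *Given only $d$ and $N$, one can sample in time $\operatorname{poly}(N)$ a rational frame that is good with probability at least $9/10$.*

*Proof.* See Appendix B.1. ∎

### 3.2. The Asymptotic Expansion

Fix a rational frame of bit length $\operatorname{poly}(N)$. On two normalized tokens $(x,z)$, a neuron and a head contribute, respectively,
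$$B_j(x,z):=u_j(g_j\cdot z)(w_j\cdot z)\sigma(w_j\cdot z),$$
$$B_h(x,z):=V_h\big[z+\sigma\big(z^{\mathsf T}A_h(x-z)\big)(x-z)\big]$$
to the second token.

For a unit $a$, let $S_a$ be the sum of these contributions over all units in *strictly earlier sublayers*. Let $M_a$ be the sum of $V_h$ over the heads in those sublayers. The corresponding sums over the whole network are $S$ and $M$. The Jacobian of $B_a$ with respect to $z$ is $\mathrm DB_a$. Finally, let
$$Q_z(r):=-(z\cdot r)\,r-\tfrac12(r\cdot r)\,z+\tfrac32(z\cdot r)^2z.$$

We send the two tokens to infinity at different speeds, which freezes the first one:
$$G(\varepsilon,\alpha,\beta):=f\big(x(\alpha)/\varepsilon^2,\ x(\beta)/\varepsilon\big),\qquad\varepsilon>0.$$

**Proposition 3.7 (Expansion at infinity).** *Let $\rho:=1/(800N^5)$. The function $G$ extends holomorphically to $|\varepsilon|,|\alpha|,|\beta|\le\rho$, where $|G|\le2N$. With $x=x(\alpha)$ and $z=x(\beta)$,*
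$$G=c\cdot z+\varepsilon F_1(x,z)+\varepsilon^2F_2(x,z)+O(\varepsilon^3),\qquad\text{as }\varepsilon\to0,$$
*where*
$$F_1=c^{\mathsf T}P_zS,\qquad F_2=\sum_ac^{\mathsf T}P_z\,\mathrm DB_a\,P_zS_a+c\cdot Q_z(S)-\frac\eta2\,c\cdot z.\tag{3.1}$$

*Proof.* Put $\nu_\varepsilon(y):=y/\sqrt{y\cdot y+\eta\varepsilon^2}$, so that $\nu(y/\varepsilon)=\nu_\varepsilon(y)$ for $\varepsilon>0$. Multiply the first token by $\varepsilon^2$ and the second by $\varepsilon$. The rescaled tokens start at $x$ and $z$, and a sublayer acts by
$$y_1\leftarrow y_1+\varepsilon^2\sum_aB_a(z_1,z_1),\qquad y_2\leftarrow y_2+\varepsilon\sum_aB_a(z_1,z_2).$$
Here $z_1=\nu_{\varepsilon^2}(y_1)$, $z_2=\nu_\varepsilon(y_2)$, and $a$ ranges over the sublayer. The output is $c\cdot\nu_\varepsilon(y_2)$.

Let $\delta:=1/(100N)$ and $|\varepsilon|\le\rho$. Suppose that the complex vectors $y_1,y_2$ are within $\delta$ of $v$. The radicands are then within $4\delta$ of $1$, so $z_1,z_2$ are holomorphic and within $5\delta$ of $v$. Every argument of $\sigma$ has imaginary part at most $1$ in absolute value, which gives $|\sigma|\le1$. Each unit therefore has output of norm at most $4N^3$.

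All the units together move a token by at most $4N^4\rho=\delta/2$. By induction, tokens that start within $\delta/2$ of $v$ remain within $\delta$ of it. For all such starting tokens, the output is holomorphic and bounded by $2N$. This proves the first claim, because $\|x(\theta)-v\|\le2\rho$ for $|\theta|\le\rho$.

If $z\cdot z=1$, expanding the square root gives
$$\nu_\varepsilon(z+\varepsilon r+\varepsilon^2r')=z+\varepsilon P_zr+\varepsilon^2\Big(P_zr'+Q_z(r)-\frac\eta2z\Big)+O(\varepsilon^3).\tag{3.2}$$
Throughout the network, $z_1=x+O(\varepsilon^2)$. Just before unit $a$ acts, $y_2=z+\varepsilon S_a+O(\varepsilon^2)$. This unit therefore adds $\varepsilon B_a+\varepsilon^2\,\mathrm DB_a\,P_zS_a+O(\varepsilon^3)$ to $y_2$. Summing over the units and applying (3.2) proves (3.1). ∎

**Lemma 3.8 (Computing the expansion).** *The Taylor coefficients of $G$ at the origin of total degree at most $k$ can be computed within $2^{-B}$ in time $\operatorname{poly}(N,k,B)$. The queries are nonadaptive, and their tokens have norm $O(N^{10})$.*

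*Proof.* Let $\rho':=2^{-15}\rho$ and $K\ge k$. Evaluate $G$ within $2^{-14K}$ on the grid $\{\rho'(1+l/K):0\le l\le K\}^3$. The tokens have norm $O(\rho'^{-2})$. They can be rounded to rationals, since the preceding proof and Cauchy's estimate make the output $O(N^2)$-Lipschitz in the rescaled tokens near these points.

Truncate the Taylor series of $G$ to degree $K$ in each variable. By Cauchy's estimate, the remainder on the grid is at most $N2^{-14K}$. Interpolate the data in the variables divided by $\rho'$.

In one variable, the absolute values of the coefficients of all the Lagrange basis polynomials sum to at most
$$\sum_{l=0}^K\frac{3^KK^K}{l!\,(K-l)!}\le17^K.$$
Since $17^3<2^{13}$, a Taylor coefficient of total degree at most $k$ is obtained with error at most $(N+1)2^{-K}\rho'^{-k}$. It suffices to take $K=O(B+(k+1)\log N)$. ∎

The algorithm uses three functions of one variable:
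$$\Phi_1(\theta):=F_1(x(\theta),x(\theta)),\qquad \Phi_2(\theta):=F_1(x(\theta),v)-F_1(v,v),$$
$$\Phi_3(\theta):=\partial_\alpha F_2(x(\alpha),x(\theta))\big|_{\alpha=\theta}.$$
Lemma 3.8 supplies their Taylor coefficients at zero.

**Proposition 3.9 (Three logistic sums).** *Let $z=x(\theta)$ and $\xi=x'(\theta)$. Then*
$$\Phi_1=c^{\mathsf T}P_zMz+\frac12\sum_j\phi_j(z)\big(1+\tau(w_j\cdot z)\big),\tag{3.3}$$
$$\Phi_2=\frac12\sum_hc^{\mathsf T}P_vV_h(z-v)\,\Big(1+\tau\big(v^{\mathsf T}A_h(z-v)\big)\Big),\tag{3.4}$$
$$\Phi_3=p_0+\sum_j\big(p_j\,\tau(w_j\cdot z)+q_j\,\tau'(w_j\cdot z)\big).\tag{3.5}$$
*Here $p_0,p_j,q_j$ are trigonometric polynomials of degree at most $8$, with rational coefficients of bit length $\operatorname{poly}(N)$, and*
$$q_j(\theta)=\tfrac14\,\phi_j(z)\;w_j^{\mathsf T}P_zM_j\,\xi.\tag{3.6}$$

*Proof.* Equations (3.3) and (3.4) follow from (3.1) and $\sigma=(1+\tau)/2$.

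For (3.5), let a dot denote differentiation in $x$, in the direction $\xi$, at $x=z$. Neurons do not depend on $x$. For a head, $\sigma(s)=\frac12+\frac s4+O(s^3)$ gives, at $x=z$,
$$B_h=V_hz,\qquad \dot B_h=\tfrac12V_h\xi,\qquad \mathrm DB_h=\tfrac12V_h,$$
$$(\mathrm DB_h)^{\boldsymbol\cdot}\,r=-\tfrac14V_h\big[(z^{\mathsf T}A_hr)\,\xi+(z^{\mathsf T}A_h\xi)\,r\big].$$
In particular, $\dot S_a=\frac12M_a\xi$. Differentiating (3.1) yields
$$\begin{aligned}\Phi_3={}&\frac12\sum_jc^{\mathsf T}P_z\,\mathrm DB_j\,P_zM_j\xi+\frac12\,c\cdot\mathrm DQ_z(S)[M\xi]\\&+\frac14\sum_hc^{\mathsf T}P_zV_h\big[P_zM_h\xi-(z^{\mathsf T}A_hP_zS_h)\,\xi-(z^{\mathsf T}A_h\xi)\,P_zS_h\big],\end{aligned}$$
where $\mathrm DQ_z$ is the derivative of the quadratic map $r\mapsto Q_z(r)$.

The second and third terms are affine in $S$ and the $S_h$. At $x=z$, these vectors are combinations of $1$ and the $\tau(w_j\cdot z)$, with polynomial coefficients of degree at most two.

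Thus $\tau'$ arises only from $\mathrm DB_j$, where its coefficient is $\frac12(g_j\cdot z)(w_j\cdot z)\,u_jw_j^{\mathsf T}$. This gives (3.6). All the resulting polynomial coefficients have degree at most $8$ in $(z,\xi)$ and are built from the rational weights, which gives (3.5). ∎

### 3.3. Separation of Logistic Terms

**Theorem 3.10 (The separation method).** *Let $o\in\{(0,0),(1,0)\}$ and an integer $D\ge1$ be given. Suppose that*
$$\Phi=p_0+\sum_{j=1}^n\big(p_j\,\tau(y_j)+q_j\,\tau'(y_j)\big),\qquad y_j(\theta):=\omega_j\cdot\big((\cos\theta,\sin\theta)-o\big),$$
*where $n\le D$, the vectors $\omega_j$ are pairwise non-parallel with $1/D\le\|\omega_j\|\le D$, and $p_0,p_j,q_j$ are trigonometric polynomials of degree at most $8$. Suppose that all their coordinates and coefficients are rational, of bit length at most $D$.*

*From the first $\operatorname{poly}(D)$ Taylor coefficients of $\Phi$ at zero, each known within $2^{-\operatorname{poly}(D)}$, the following can be computed exactly in time $\operatorname{poly}(D)$.*

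1. *If $q_j=0$ and $p_j\ne0$ for all $j\ge1$: the polynomial $p_0$ and the unordered list of pairs $s_j(\omega_j,p_j)$, for some unknown signs $s_j\in\{\pm1\}$.*
2. *If the vectors $\omega_j$ are given: the polynomials $q_j$.*

*Proof.* See Appendix B.2. ∎

### 3.4. The Reconstruction Method

**Theorem 3.11 (Exact reconstruction).** *There is a randomized algorithm with the following properties for every transformer satisfying Assumptions 3.2–3.4.*

1. *Given $d$, $N$ and the oracle, it runs in time $\operatorname{poly}(N)$.*
2. *Its queries are nonadaptive, and each consists of two tokens of norm $O(N^{10})$.*
3. *With probability at least $9/10$, it returns all the unknowns of Table 1 exactly.*

*Proof.* See Appendix B.3. ∎

**Remark 3.12.** Repeating the algorithm $O(\log(1/\delta))$ times and returning the most frequent answer reduces the failure probability to $\delta$. The theorem also holds without the causal mask. Removing the mask changes only the update of the first token, which obeys the same bounds and does not enter (3.1).

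### 3.5. Overview of Theoretical Results

**Table 2.** Where the unknowns are found.

| Unknown | Source | Equation |
|---|---|---|
| Output vector | Constant term of $G$ | Proposition 3.7 |
| Neurons, up to signs | Poles and residues of $\Phi_1$ | (3.3) |
| Heads, up to signs | Poles and residues of $\Phi_2$ | (3.4) |
| Signs | Polynomial parts of $\Phi_1,\Phi_2$ | (3.3), (3.4) |
| Depth and layer of each unit | Double poles of $\Phi_3$ | (3.6) |
| Normalization constant | $F_2(v,v)$ | (3.1) |

## 4. Applications to Generic Transformers

In practice, each of $A_h$ and $V_h$ has the form $X^{\mathsf T}Y$ with $X,Y\in\mathbb R^{r\times d}$, where $r$ is the head dimension. Our assumptions are generic in this parametrization.

**Proposition 4.1.** *Fix an architecture with $d\ge5$, $r\ge2$, and a total of $n$ neurons and $H$ heads. Draw each entry of $c$, of the neuron vectors, and of the head factors independently and uniformly from its own finite set of at least $\Sigma$ numbers. Then Assumptions 3.3 and 3.4 hold except with probability at most*

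1. *$O((n+H)^2)/\Sigma$, if $n\le d^3/6$ and $H\le d^2$;*
2. *$2^{O((n+H)^2)}/\Sigma$, for arbitrary $n$ and $H$.*

*Proof.* We apply the Schwartz–Zippel lemma. Assumption 3.3 follows from the nonvanishing of $O((n+H)^2)$ nonzero polynomials of degree at most four.

For Statement 1, take $c=e_1$ and $u_j\perp e_1$. Then $\phi_j=-z_1(u_j\cdot z)(g_j\cdot z)(w_j\cdot z)$. This can be $z_1$ times any cubic monomial other than $z_1^3$, and there are $\binom{d+2}3-1\ge d^3/6$ such monomials. Hence some $n\times n$ minor of the coefficient matrix of $(\phi_j)_j$ is a nonzero polynomial, of degree $4n$. Similarly, the $V_h$ can be distinct matrix units, so a nonzero minor of degree $2H$ certifies their linear independence.

For Statement 2, fix a nonzero integer vector $k$. The sums $\sum_jk_j\phi_j$ and $\sum_hk_hV_h$ are nonzero polynomials of degree at most four in the parameters, as one sees by setting all units but one to zero. Take a union bound over the $2^{O((n+H)^2)}$ vectors allowed in Definition 3.1. ∎

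The sets may be fine grids around any prescribed weights. Thus, at every depth and width, randomizing polynomially many low-order bits enforces Assumptions 3.3 and 3.4 with high probability. In the range of Statement 1, logarithmically many bits per weight suffice. For $d=4096$, this range allows more than $10^{10}$ neurons and $10^7$ heads.

## 5. An Example of Non-Uniqueness

Assumption 3.4 cannot simply be removed. Consider one layer with any admissible head and three neurons, where $c=u_j=g_j=e_1$ and
$$w_1=e_1,\qquad w_2=e_2,\qquad w_3=-e_1-e_2.$$
Since $s\,\sigma(s)-(-s)\,\sigma(-s)=s$, negating all three vectors $w_j$ changes the feed-forward sublayer by $-e_1z_1\sum_jw_j\cdot z=0$. We obtain two different networks with the same output, both satisfying Assumptions 3.2 and 3.3. The relation responsible is $\phi_1+\phi_2+\phi_3=0$.

## 6. Final Remarks and Open Problems

For an observer with real inputs and accurate outputs, the depth of a nondegenerate pre-norm transformer costs only polynomial time. The degree of the polynomial is large, and the required precision far exceeds that of deployed models. The theorem is therefore not a practical attack. Several questions remain.

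- Can rotary position encodings, biases and other activations be included? The derivation of (3.1) applies to any smooth units, but Theorem 3.10 uses their logistic form.
- How many output bits are necessary, and what can be learned under inverse-polynomial noise?
- Is there a similar algorithm for post-norm transformers? Their residual stream is renormalized, so the expansion used here is unavailable.
- What can be reconstructed when the tokens must come from a finite vocabulary?

## Appendix A. Mathematical Background

We use the following standard facts.

- Rational linear systems can be solved, and a basis of the integer kernel of a rational matrix can be found, in polynomial time. A rational with denominator at most $q$ is recovered by continued fractions from an approximation with error less than $1/(2q^2)$ [21].
- All complex zeros of a nonzero rational polynomial can be approximated within $2^{-B}$ in time polynomial in $B$ and the input length [20].
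- Given a basis of an integer lattice of rank $m$, the LLL algorithm finds in polynomial time a nonzero lattice vector at most $2^{(m-1)/2}$ times as long as a shortest one [16].
- (Schwartz–Zippel.) A nonzero polynomial of degree $k$ vanishes with probability at most $k/\Sigma$ if its variables are independent and uniform on sets of size at least $\Sigma$ [22].
- The Cayley transforms $(I-K)(I+K)^{-1}$ of real skew-symmetric matrices $K$ are the orthogonal matrices without eigenvalue $-1$ [14]. They are dense in $SO(d)$.

The next lemma is the lattice argument of [11, 15].

**Lemma A.1 (Decoding).** *Let $b_1,\dots,b_K$ be a given $C$-free family of rational vectors. Given $b=\sum_ik_ib_i$, with unknown integers $|k_i|\le C$, one can compute $k$ in polynomial time.*

*Proof.* The lattice of all $(m,m_0)\in\mathbb Z^{K+1}$ with $\sum_im_ib_i+m_0b=0$ contains $(k,-1)$. LLL finds a nonzero element of norm at most $2^{K/2}C\sqrt{K+1}\le2^KC$. Then $m+m_0k$ is an integer relation among the $b_i$, with entries at most $2^{K+1}C^2$ in absolute value. It is therefore zero. Hence $m_0\ne0$ and $k=-m/m_0$. ∎

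## Appendix B. Omitted Proofs

### B.1. Proof of Proposition 3.6

*The first condition.* Consider the at most $N$ symmetric matrices $w_jw_j^{\mathsf T}$ and $(A_h+A_h^{\mathsf T})/2$. Each such matrix $Y$ has norm at least $N^{-2}$, so it has an entry with $|Y_{ik}|\ge N^{-3}$.

Let $J:=60N$ and draw $b$ uniformly from $\{1,\dots,J\}^d$. Regard $b^{\mathsf T}Yb$ as a polynomial in $b_i$. If $i=k$, its quadratic coefficient has modulus at least $N^{-3}$. If $i\ne k$, the same holds for its linear coefficient, except for at most one value of $b_k$ once the other coordinates are fixed.

By Lagrange interpolation, a quadratic with such a coefficient has modulus below $N^{-3}/(6J)$ at no more than two points of $\{1,\dots,J\}$. Also, $\|b\|^2\le NJ^2$. Hence, except with probability $3N/J=1/20$, the unit vector $\hat b:=b/\|b\|$ satisfies $|\hat b^{\mathsf T}Y\hat b|\ge2/D_0$ for all these $Y$.

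Let $B$ be a sufficiently large constant multiple of $N^6$. Take a rational approximation $r$ of $e_1+\hat b$, and put $O_0:=2rr^{\mathsf T}/\|r\|^2-I$. This matrix is rational and orthogonal, and we can ensure that $\|O_0e_1-\hat b\|\le2^{-B}$.

Draw a skew-symmetric matrix $K$ whose entries above the diagonal are independent and uniform on $\{l\,2^{-2B}:0\le l<2^B\}$. Let $(v,t)$ be the first two columns of $O_0(I-K)(I+K)^{-1}$. Then $\|v-\hat b\|=O(N2^{-B})$, which gives Condition 1.

*The remaining conditions.* Let $\Psi(v,t)$ be a polynomial of degree at most four that does not vanish on all frames. Then $\det(I+K)^4\,\Psi(v,t)$ is a polynomial in $K$ of degree at most $4d$. It is nonzero, because the Cayley transforms are dense in $SO(d)$, which acts transitively on frames. Thus $\Psi(v,t)=0$ with probability at most $4d\,2^{-B}$.

Conditions 2–4 involve $2^{O(N^6)}$ polynomials of degree at most four: one for each pair of units and one for each forbidden integer relation. A union bound completes the proof once we check that none of them vanishes on all frames.

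For two neurons in Condition 2, take a frame spanning their vectors $w_j$. For two heads with matrices $A,A'$, suppose that
$$(v^{\mathsf T}Av)(v^{\mathsf T}A't)=(v^{\mathsf T}A'v)(v^{\mathsf T}At)$$
on all frames. This also holds for $t=v$, hence for every $t$. Since $v^{\mathsf T}Av\ne0$ on a dense set, $A'^{\mathsf T}v$ and $A^{\mathsf T}v$ are linearly dependent for all $v$.

Fix $v_0$ with $A^{\mathsf T}v_0\ne0$ and write $A'^{\mathsf T}v_0=\lambda A^{\mathsf T}v_0$. Whenever $A^{\mathsf T}v$ is independent of $A^{\mathsf T}v_0$, comparing $v$, $v_0$ and $v+v_0$ gives $A'^{\mathsf T}v=\lambda A^{\mathsf T}v$. Such $v$ are dense because $A$ has rank at least two. So $A'=\lambda A$, contrary to Assumption 3.3.

For Conditions 3(a), 3(b) and 4, a nonzero homogeneous form cannot vanish on the whole sphere. In Condition 4, the form is nonzero by Assumption 3.4.

For Condition 3(c), suppose that $v^{\mathsf T}Xv=v^{\mathsf T}Xt=0$ on all frames. Then $X^{\mathsf T}v=0$ for every $v$, so $X=0$.

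For Condition 3(d), let $r\ne0$ and suppose that $r^{\mathsf T}P_vXt=0$ on all frames. Then $X^{\mathsf T}P_vr$ is a multiple of $v$ for every unit vector $v$. Two independent choices of $v\perp r$ give $X^{\mathsf T}r=0$. Consequently, every $v$ with $r\cdot v\ne0$ is an eigenvector of $X^{\mathsf T}$. Thus $X$ is a scalar matrix, and $X^{\mathsf T}r=0$ forces $X=0$. ∎

### B.2. Proof of Theorem 3.10

Below, $\Gamma$ denotes a bound of the form $2^{\operatorname{poly}(D)}$. It is enlarged finitely many times and never depends on the accuracy parameters $B,k,\gamma$. Write $\chi(\theta):=(\cos\theta,\sin\theta)$. A *node of $j$ with index $m$* is a complex solution of $y_j(\theta)=\mathrm i\pi m$, where $m$ is an odd integer. All poles of $\Phi$ are nodes.

**Step 1: Geometry of the nodes.** Put $r=\|\omega_j\|$, $b=-\omega_j\cdot o$ and $\zeta=\exp(\mathrm i\theta)$. Then $y_j=a\zeta+\bar a\zeta^{-1}+b$, where $|a|=r/2$ and $|b|\le r$. Moreover, $(y_j')^2=(r-y_j+b)(r+y_j-b)$, so
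$$|y_j'|\ge|\operatorname{Im}y_j|.\tag{B.1}$$

For $m=1,3,\dots,67$, the equation $y_j=\mathrm i\pi m$ is quadratic in $\zeta$. Its roots have modulus at most $3+2\pi m/r\le500D$, and their product has modulus one. We can therefore fix nodes $\theta_{j,m}$ with
$$|\theta_{j,m}|\le R:=\lceil\pi+\log(500D)\rceil.$$
On $|\theta|\le8R$, the functions $y_j,y_j',y_j''$ are bounded by $\operatorname{poly}(D)$. In particular, this disc contains only $\operatorname{poly}(D)$ nodes.

Distinct nodes of the same $j$ in this disc are $1/\operatorname{poly}(D)$ apart. For different indices, this follows from the bound on $y_j'$. For equal indices, it follows from (B.1) and the bound on $y_j''$.

Let $\theta_*$ be a node of $j$, and put $\mu:=\operatorname{Re}\chi(\theta_*)-o$. We have $\|\operatorname{Im}\chi(\theta_*)\|=|\sinh\operatorname{Im}\theta_*|$ and $\|\operatorname{Re}\chi(\theta_*)\|=\cosh\operatorname{Im}\theta_*$. The node equation therefore gives
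$$|\sinh\operatorname{Im}\theta_*|\ge\pi/D,\qquad\|\mu\|\ge D^{-2},\qquad\omega_j\cdot\mu=0.\tag{B.2}$$
For $l\neq j$, it follows that
$$|\operatorname{Re}y_l(\theta_*)|=\|\mu\|\,\frac{|\det(\omega_j,\omega_l)|}{\|\omega_j\|}\ge\frac1\Gamma,$$
since the determinant is a nonzero rational of bit length $O(D)$. But $\operatorname{Re}y_l$ vanishes at the nodes of $l$. Thus every node belongs to only one $j$, and all nodes in the disc are $1/\Gamma$ apart.

Let $\Delta_j(\theta)$ be the minimum of $1$ and the distance from $\theta$ to the nodes of $j$. Suppose that $|\theta|\le6R$ and that $\gamma=|y_j(\theta)-\mathrm i\pi m|$ is below a suitable inverse polynomial. Then $|y_j'(\theta)|\ge2$ by (B.1). Rouché's theorem, applied to the linearization of $y_j$, gives a node within distance $\gamma$. Since $\tau$ is bounded away from its simple poles, we obtain
$$|\tau(y_j)|\le\Gamma/\Delta_j,\qquad|\tau'(y_j)|\le\Gamma/\Delta_j^2\qquad(|\theta|\le6R).\tag{B.3}$$

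The residues of $\tau$ equal $2$. Hence, within $1/\Gamma$ of a node $\theta_*$ of $j$ with index $m$ and $|\theta_*|\le2R$,
$$(y_j(\theta)-\mathrm i\pi m)^2\,\Phi(\theta)=-2q_j(\theta_*)+O(\Gamma|\theta-\theta_*|).\tag{B.4}$$
If all the $q_l$ vanish, we also have
$$\Phi(\theta)=\frac{2p_j(\theta_*)}{y_j(\theta)-\mathrm i\pi m}+O(\Gamma).\tag{B.5}$$

**Step 2: Evaluation at complex points.** Let $W_0:=\prod(\theta-\theta_*)^2$, over the nodes with $|\theta_*|\le7R$. Its degree is at most a known integer $E=\operatorname{poly}(D)$. By (B.3), $W_0\Phi$ is holomorphic and bounded by $\Gamma$ on $|\theta|\le6R$. The polynomial $W_0$ is used only in the analysis.

Given $k$, let $\widetilde\Phi$ approximate the Taylor polynomial of $\Phi$ of degree $k+E$, with rational coefficients accurate to $(12R)^{-k-E}$. Compute a nonzero polynomial $W$ of degree at most $E$ such that the coefficients of degrees $k+1,\dots,k+E$ in $W\widetilde\Phi$ vanish. This is a homogeneous system of $E$ equations in $E+1$ unknowns. Normalize the largest coefficient of $W$ to have modulus one, and let $U$ be the truncation of $W\widetilde\Phi$ to degree $k$.

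Then $W_0U$ is the truncation of $W_0W\widetilde\Phi$ to degree $k+E$. Hence $W_0(W\Phi-U)$ is the Taylor tail of $W_0W\Phi$ beyond that degree, plus the truncation of $W_0W(\Phi-\widetilde\Phi)$. Cauchy's estimate and the accuracy of $\widetilde\Phi$ give
$$|W_0\,(W\Phi-U)|\le\Gamma2^{-k}\qquad(|\theta|\le3R).$$

Factor $W=\lambda\prod_{|\beta|\le1}(\theta-\beta)\prod_{|\beta|>1}(1-\theta/\beta)$ over its zeros $\beta$. The normalization implies $|\lambda|\ge2^{-E}$. Suppose that $|\theta|\le3R$ and that $\theta$ is at distance at least $\gamma\in(0,1]$ from these zeros and from the nodes. Then $|W(\theta)|\ge(\gamma/(12R))^E$ and $|W_0(\theta)|\ge\gamma^E$. Therefore
$$|\Phi(\theta)-U(\theta)/W(\theta)|\le\Gamma\,2^{-k}\,(12R/\gamma^2)^E.\tag{B.6}$$

We can now evaluate $\Phi$ within $2^{-B}$, in time $\operatorname{poly}(D,B)$, at any $|\theta|\le2R$ whose distance from the nodes is at least $2^{-B}$. One of the points $\theta+2l\gamma$, $0\le l\le E$, is at distance at least $\gamma$ from all zeros of $W$. Choose the point maximizing $|W|$, which then satisfies the same lower bound on $|W|$, and return $U/W$ there. By (B.3) and Cauchy's estimate, $|\Phi'|\le\Gamma8^B$ within $2^{-B-1}$ of $\theta$. So it suffices to choose first $\gamma=2^{-\operatorname{poly}(D,B)}$ and then $k=\operatorname{poly}(D,B)$.

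**Step 3: Recovery of the polynomials when the $\omega_j$ are known.** For fixed $j$, the $34$ numbers $\exp(\mathrm i\theta_{j,m})$ have moduli between $1/(500D)$ and $500D$. They are $1/\operatorname{poly}(D)$ apart, because $a\zeta+\bar a/\zeta$ takes values at least $2\pi$ apart on them. If $p$ is a trigonometric polynomial of degree at most $8$, then $\zeta^8p$ is a polynomial in $\zeta$ of degree at most $16$. Consequently:

> (∗) Interpolation at any $17$ of the nodes $\theta_{j,m}$ recovers the coefficients of $p$, and amplifies errors by at most $\operatorname{poly}(D)$.

Given $\omega_j$, approximate these nodes by the quadratic formula and evaluate $\Phi$ at distance about $2^{-B}$ from them. Equation (B.4) gives the values $q_j(\theta_{j,m})$ within $\Gamma2^{-B}$. For large enough $B=\operatorname{poly}(D)$, property (∗) and continued fractions recover $q_j$ exactly. This proves Statement 2.

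If all the $q_j$ vanish, (B.5) recovers the $p_j$ in the same way. We then obtain $p_0$ by interpolating $\Phi-\sum_jp_j\tau(y_j)$ at $17$ fixed points of $[0,1]$. These points are $1/\operatorname{poly}(D)$ away from the nodes by (B.2).

Since $\tau$ is odd, replacing $(\omega_j,p_j)$ by its negative leaves $\Phi$ unchanged. To prove Statement 1, it remains to find the $\omega_j$ up to sign.

**Step 4: Location of nodes.** Assume the hypotheses of Statement 1. Each $p_j$ has a coefficient of modulus at least $2^{-D}$. By (∗), at least $18$ of the $34$ nodes $\theta_{j,m}$ satisfy $|p_j(\theta_{j,m})|\ge1/\Gamma$. Call these nodes *strong*. For each $j$, two strong nodes have consecutive odd indices. By (B.5), the residue of $\Phi$ at a strong node has modulus at least $1/\Gamma$, after enlarging $\Gamma$.

Put $\delta=2^{-B}$, with $B=\operatorname{poly}(D)$ large. Choose $k$ so that the right-hand side of (B.6) is at most $1$ for $\gamma=\delta^2/4$. Then $W$ has a zero within $\delta^2/2$ of each strong node. Otherwise, integrating (B.6) on the circle of radius $\delta^2/4$ about that node would bound its residue by $\delta^2/4$.

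Approximate the zeros of $W$ within $\delta^2/2$. For each approximation $\hat\theta$ with $|\hat\theta|\le R+1$, run the evaluation of Step 2 at $\hat\theta+\delta$, with parameter $B+1$. *Accept* $\hat\theta$ if the returned value has modulus at least $\delta^{-1/2}$.

By (B.5), every approximation within $\delta^2$ of a strong node is accepted. Conversely, every accepted point is within $\Gamma\delta^{1/2}$ of a node. This is immediate if $\hat\theta+\delta$ is within $\delta/2$ of a node. Otherwise the evaluation is accurate, and the claim follows from (B.3).

**Step 5: Recovery of the $\omega_j$.** At a node $\theta_*$ of $j$ with index $m$, the real linear system
$$\omega\cdot(\operatorname{Re}\chi(\theta_*)-o)=0,\qquad\omega\cdot\operatorname{Im}\chi(\theta_*)=\pi$$
has the solution $\omega_j/m$. By (B.2), its determinant has modulus $\|\mu\|\,\pi|m|/\|\omega_j\|\ge D^{-3}$. Solving the system at an accepted point thus approximates some $\omega_j/m$ within $\Gamma\delta^{1/2}$. Since $|m|\le\operatorname{poly}(D)$, continued fractions recover this vector exactly.

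Group the resulting vectors by the line they span. There is exactly one group for each $j$. Fix a member $\omega_j/m_0$ of a group. Its ratios to the members of that group are the numbers $m/m_0$, where the odd integers $m$ include two consecutive ones. The smallest positive difference between these ratios is therefore $2/|m_0|$. This determines $|m_0|$, and hence $\pm\omega_j$. ∎

### B.3. Proof of Theorem 3.11

Sample a frame by Proposition 3.6 and suppose that it is good. Conditions 4 and 3(d) imply $\phi_j(v)\ne0$ and $c^{\mathsf T}P_vV_ht\ne0$, the latter because $V_h\neq0$. Together with Conditions 1 and 2, this shows that (3.3) and (3.4) satisfy the hypotheses of Theorem 3.10(1), with $o=(0,0)$ and $o=(1,0)$, respectively. Likewise, (3.5) has the form required in Theorem 3.10(2). In all three cases, $D=\operatorname{poly}(N)$.

The necessary Taylor orders and accuracies are bounded by a fixed polynomial in $N$. All queries can thus be made in advance, by Lemma 3.8.

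Below, *decoding* means applying Lemma A.1 after multiplying by $2^N$, or by $2^{3N}$ in the case of $\kappa_j$. The unknown integers are at most $N^22^N$ or $7N^32^{3N}$ in absolute value, respectively. Both bounds are at most $2^{5N}$.

**The output vector.** The constant term of $G$ is the rational number $c\cdot v$. Recover it exactly and decode $c$ using Condition 3(a).

**The neurons.** Apply Theorem 3.10(1) to $\Phi_1$. Among its outputs are
$$s_j\,w_j\cdot v,\qquad 2s_jp_j(0)=s_j\phi_j(v),\qquad p_0(0)+p_0(\pi)=\sum_j\phi_j(v).$$
The last identity holds because $\phi_j$ is even in $z$ and $c^{\mathsf T}P_zMz$ is odd.

The known family $(s_j\phi_j(v))_j$ is $1$-free. Lemma A.1 applied to $\sum_j\phi_j(v)=\sum_js_j\,(s_j\phi_j(v))$ therefore gives the signs. Now decode $w_j$ from $w_j\cdot v$ using Condition 3(a). Decode the cubic form $\kappa_j$ from $\kappa_j(v)=\phi_j(v)/(w_j\cdot v)$ using Condition 3(b).

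It remains to extract $u_jg_j^{\mathsf T}$. Drop the index, and rescale $u$ and $g$ oppositely so that $c\cdot u=1$. Then
$$\kappa(z)=(z\cdot z)(g\cdot z)-(c\cdot z)\,z^{\mathsf T}Yz,\qquad Y:=\tfrac12(ug^{\mathsf T}+gu^{\mathsf T}).$$
Compute any solution $(\tilde g,\widetilde Y)$ of this linear system with $\widetilde Y$ symmetric. Restricting to the hyperplane $c\cdot z=0$ shows that $\tilde g=g+\lambda c$ for some $\lambda$. It follows that $\widetilde Y=Y+\lambda I$.

Since $Y$ has rank at most two, $\lambda$ is the unique eigenvalue of $\widetilde Y$ of multiplicity at least $d-2>d/2$. It is found exactly from the square-free factorization of the characteristic polynomial. This gives $g$ and $Y$. Finally, $u$ is the unique solution of $(u\cdot z)(g\cdot z)=z^{\mathsf T}Yz$, because $g\ne0$.

**The heads.** Apply Theorem 3.10(1) to $\Phi_2$. Among its outputs are
$$s_h\,(v^{\mathsf T}A_hv,\ v^{\mathsf T}A_ht),\qquad 2s_hp_h'(0)=s_h\,c^{\mathsf T}P_vV_ht,\qquad 2p_0'(0)=c^{\mathsf T}P_vMt.$$
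Decode $s_hA_h$ using Condition 3(c). Decode $s_hV_h$ and $M$ using Condition 3(d) with $r=c$. By Assumption 3.4, Lemma A.1 applied to $M=\sum_hs_h(s_hV_h)$ gives the signs.

**The layers.** Apply Theorem 3.10(2) to $\Phi_3$. By (3.6),
$$w_j^{\mathsf T}P_vM_jt=\frac{4q_j(0)}{\phi_j(v)}.$$
Decode $M_j$ using Condition 3(d) with $r=w_j$. This matrix is a sum of some of the $V_h$. By Assumption 3.4, Lemma A.1 identifies the heads in the sum.

For $j\in\mathcal N_\ell$, this set of heads is $\mathcal H_1\cup\dots\cup\mathcal H_\ell$. Every layer contains a head and a neuron, so the distinct sets obtained form a strictly increasing chain of length $L$. Its successive differences are the $\mathcal H_\ell$. The neurons that produce its $\ell$-th member form $\mathcal N_\ell$.

**The normalization constant.** In (3.1) at $x=z=v$, every quantity except $\eta$ can now be evaluated to polynomially many bits. The number $c\cdot v$ is nonzero by Condition 3(a) and has polynomial bit length. Solve for $\eta$ and round to $2^{-N}\mathbb Z$.

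Every step takes time $\operatorname{poly}(N)$. If the frame is not good, we stop the algorithm when this time bound is reached. Proposition 3.6 gives the success probability. ∎

## References

1. R. Asselineau, P. Derbez, P.-A. Fouque, B. Minaud, *Cryptanalytic extraction of deep neural networks with non-linear activations*, IACR ePrint 2026/253.
2. S. Bhattamishra, K. Shah, M. Hahn, V. Kanade, *Provably learning attention with queries*, preprint, 2026.
3. I. A. Canales-Martínez et al., *Polynomial time cryptanalytic extraction of neural network models*, EUROCRYPT 2024.
4. N. Carlini, M. Jagielski, I. Mironov, *Cryptanalytic extraction of neural network models*, CRYPTO 2020.
5. N. Carlini et al., *Stealing part of a production language model*, ICML 2024.
6. S. Chen, A. R. Klivans, R. Meka, *Efficiently learning one hidden layer neural networks from queries*, NeurIPS 2021.
7. S. Chen, Y. Li, *Provably learning a multi-head attention layer*, STOC 2025.
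8. A. Daniely, E. Granot, *An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network*, ICLR 2023.
9. C. Fefferman, *Reconstructing a neural net from its output*, Rev. Mat. Iberoamericana 10 (1994).
10. C. Fiedler, M. Fornasier, T. Klock, M. Rauchensteiner, *Stable recovery of entangled weights: Towards robust identification of deep neural networks from minimal samples*, arXiv:2101.07150.
11. A. M. Frieze, *On the Lagarias–Odlyzko algorithm for the subset sum problem*, SIAM J. Comput. 15 (1986).
12. D. Gamarnik, I. Zadik, *High dimensional linear regression using lattice basis reduction*, NeurIPS 2018.
13. P. Grohs, M. Trödler, *Limitations of learning tanh neural networks with finite precision*, arXiv:2606.11104.
14. R. A. Horn, C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.
15. J. C. Lagarias, A. M. Odlyzko, *Solving low-density subset sum problems*, J. ACM 32 (1985).
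16. A. K. Lenstra, H. W. Lenstra, L. Lovász, *Factoring polynomials with rational coefficients*, Math. Ann. 261 (1982).
17. L. Liu, X. Liu, J. Gao, W. Chen, J. Han, *Understanding the difficulty of training Transformers*, EMNLP 2020.
18. Y. Lu et al., *Understanding and improving Transformer from a multi-particle dynamic system point of view*, arXiv:1906.02762.
19. J. Nuttall, *The convergence of Padé approximants of meromorphic functions*, J. Math. Anal. Appl. 31 (1970).
20. V. Y. Pan, *Univariate polynomials: Nearly optimal algorithms for numerical factorization and root-finding*, J. Symbolic Comput. 33 (2002).
21. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
22. J. T. Schwartz, *Fast probabilistic algorithms for verification of polynomial identities*, J. ACM 27 (1980).
23. N. Shazeer, *GLU variants improve Transformer*, arXiv:2002.05202.
24. J. Tang, Q. Chen, S. Ding, C. Fang, *Beyond overparameterization: Provable learning of input-convex multi-layer polynomial networks with active queries*, arXiv:2610.04999.
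25. A. Vaswani et al., *Attention is all you need*, NeurIPS 2017.
26. A. Veit, M. Wilber, S. Belongie, *Residual networks behave like ensembles of relatively shallow networks*, NeurIPS 2016.
27. V. Vlačić, H. Bölcskei, *Neural network identifiability for a family of sigmoidal nonlinearities*, arXiv:1906.06994.
28. R. Xiong et al., *On layer normalization in the Transformer architecture*, ICML 2020.
29. B. Zhang, R. Sennrich, *Root mean square layer normalization*, NeurIPS 2019.
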